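\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}_\infty}
\newcommand{\PP}{\mathbb{P}_\infty}
\newcommand{\hR}{\hat R}

\begin{document}
\title{Average Run Length of Window-Limited Correlation Change Detection: A Correction with Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent{\it Abstract:}
The main theorem of Gao, Xie and Li (2025) is a closed-form asymptotic formula for the average run length (ARL) of two detectors of correlation changes. We set out to simplify its proof, but the formula is incorrect. For a fixed window, the hypotheses of the theorem cannot be met, and its conclusion fails for every data distribution. For Gaussian data, the conclusion also fails for every window size $w\le\exp(b^{1/3})$ chosen as a function of the threshold $b$. We prove two replacements. For arbitrary i.i.d.\ data, the ARL is within $3w$ of the mean reciprocal hazard rate at time $3w$. For Gaussian data and long windows, the logarithm of the ARL is asymptotically linear in $b$, with a slope that we identify. The proofs use no localization theorem or random field approximation.
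\end{abstract}

\section{Introduction}

A sequential change detector is usually calibrated through its average run length (ARL), the mean time to an alarm when nothing changes. Long runs are expensive to simulate, which makes analytic approximations valuable. \citet{SV} obtained one for detecting a shift in a normal mean. The localization method \citep{SYZ} has since produced formulas of the same type for other statistics; see, for example, \citet{XX}.

\citet{GXL}, henceforth GXL, apply this method to sum-type and max-type statistics built from sample correlation matrices. Their Theorem 4.2 asserts an ARL formula with relative error $o(1)$ as the threshold tends to infinity. Its derivation replaces the log moment generating function of the statistic by that of a normal variable. However, the statistic is bounded for each window size and is built from squared estimation errors, and the replacement gives the wrong tail.

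An older approach bounds the ARL by the behavior of the detector over a short period. For moving sums with nonnegative weights, \citet{Lai} and \citet{BH} locate the ARL, to within one window length, at a ratio of a survival probability to a first-alarm probability. \citet{KMV} review these bounds and note that they do not cover weights of both signs. \citet{Janson} uses the probability of an exceedance after a quiet stretch to bound extremes of scanning processes. Recently, \citet{CX} gave ARL bounds conditional on a calibration sample. Our distribution-free result is a variant of the Lai--B\"ohm--Hackl bounds that needs no monotonicity of the statistic. The underlying idea belongs to this earlier work.

We make three contributions. First, we settle the status of the GXL formula. Read literally, with only the threshold growing, their theorem holds vacuously. With growing windows, its conclusion is false already for two independent normal coordinates. Thus we do not give a nonvacuous proof of the original statement, and in these settings none exists. Second, we prove a different approximation with relative error $o(1)$, for both statistics, by a short restart argument. It needs neither fourth moments nor the four technical assumptions of GXL, but it is not in closed form. Third, we determine the exponential growth rate of the ARL for Gaussian data.

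Section~\ref{sec:setup} recalls the detectors and the formula. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. Complete proofs follow in the Supplementary Material. They use no result of GXL.

\paragraph{Notation.}
Probability and expectation in the absence of a change are $\PP$ and $\E$. The Euclidean norm of a vector is $|\cdot|$. The correlation matrix of a covariance matrix $\Sigma$ is $R(\Sigma)$, and $\Sigma\succ0$ means that $\Sigma$ is positive definite. Positive constants $C$ may change between occurrences and never depend on the threshold or on any sample size.

\section{Problem Setup and Preliminaries}\label{sec:setup}

\subsection{Problem Setup}

Let $x_t$, $t\in\mathbb Z$, be i.i.d.\ vectors of fixed dimension $p\ge2$, with correlation matrix $R_0$ when it exists. Write $\hat\Sigma_{s:t}$ for the sample covariance matrix of $x_s,\dots,x_t$, with divisor $t-s$, and $\hR_{s:t}$ for their sample correlation matrix. An undefined sample correlation is set to zero. The reference estimate is $\hR_0=\hR_{-H:0}$, where $H\ge1$.

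To treat both detectors together, define a seminorm on symmetric matrices $M=(m_{ij})$ and a constant $D$ by
\[
\begin{array}{lll}
\text{WL-Sum:}&\|M\|^2=\sum_{i<j}m_{ij}^2,& D=p(p-1)/2,\\[3pt]
\text{WL-Max:}&\|M\|^2=\max_{i<j}m_{ij}^2,& D=1.
\end{array}
\]
Every correlation matrix has seminorm at most $\sqrt D$. The score of the window $[s,t]$ is
\[
V_{s,t}=a_{t-s}\|\hR_{s:t}-\hR_0\|^2,\qquad a_n=\frac{nH}{n+H}.
\]
For a window size $w$ and a threshold $b>0$, the statistic and stopping time are
\[
S_t=\max_{\max(1,t-w)\le s<t}V_{s,t},\qquad T=\inf\{t\ge2:S_t\ge b\}.
\]
As in the algorithms of GXL, monitoring windows contain no reference observations. A window with $s\ge1$ and $1\le t-s\le w$ \emph{alarms} if $V_{s,t}\ge b$.

\subsection{Performance Measures}

The ARL is $\E[T]$, and the conditional ARL is $\E[T\mid\hR_0]$. If, given $\hR_0$, the window $[1,n+1]$ alarms with probability at least $q>0$, then its disjoint translates give independent trials, so
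\begin{equation}\label{eq:blocks}
\E[T\mid\hR_0]\le (n+1)/q.
\end{equation}

GXL take $H=w$ and assume finite fourth moments together with Assumptions 1--4 of their Section C.5. Their Theorem 4.2 asserts that, as $b\to\infty$,
\begin{equation}\label{eq:claim}
\E[T]=A(b,w)(1+o(1)),\qquad
A(b,w)=\frac{\frac12(2\pi/\kappa)^{1/2}e^{\kappa/2}}
{\int_{2b/(\sigma_d\sqrt w)}^{2b/\sigma_d}y\,\zeta^2(y)\,dy}.
\end{equation}
Here $\mu$ and $\sigma_d^2$ are the mean and variance of $S_t$ for $t>w$, $\kappa=(b-\mu)^2/\sigma_d^2$, and $\zeta$ is the overshoot function of the Gaussian random walk. We use only that $\zeta$ is positive, bounded, and $O(y^{-2})$ at infinity. These properties are shared by its approximation
\[
\frac{(2/y)[\Phi(y/2)-1/2]}{(y/2)\Phi(y/2)+\phi(y/2)}
\]
used in GXL, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Thus $A(b,w)$ is finite when $w\ge2$, $\sigma_d>0$ and $b>\mu$. It is undefined if $w=1$ or $\sigma_d=0$.

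Assumptions 1--4 are imposed for all large $b$. They concern random variables defined through a root $\theta_w$ of
\begin{equation}\label{eq:tilt}
\psi_w'(\theta)=b,\qquad \psi_w(\theta)=\log\E[e^{\theta S_t}].
\end{equation}
Their further content will not matter here.

\section{Theoretical Analysis}\label{sec:theory}

We first examine \eqref{eq:claim} and then give its replacements. Unless stated otherwise, each result applies to both detectors.

\begin{proposition}[Fixed windows]\label{prop:fixed}
For any data distribution, if $H=w$ and $b>2Dw$, then $T=\infty$ surely and \eqref{eq:tilt} has no solution.
\end{proposition}

For fixed $w$, the objects in Assumptions 1--4 therefore do not exist once $b$ is large. Moreover, the left side of \eqref{eq:claim} is infinite, whereas the right side is finite whenever it is defined.

One might try to repair the theorem by letting $w$ grow with $b$. We test this on \emph{Gaussian data}, meaning a normal distribution with nonsingular covariance. Define
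\begin{equation}\label{eq:c}
K(\Sigma)=\tfrac12\big[\operatorname{tr}(R_0^{-1}\Sigma)-p-\log\det(R_0^{-1}\Sigma)\big],
\qquad
c_*=\inf_{\substack{\Sigma\succ0\\R(\Sigma)\ne R_0}}\frac{K(\Sigma)}{\|R(\Sigma)-R_0\|^2}.
\end{equation}
The function $K$ is the Kullback--Leibler divergence of $N(0,\Sigma)$ from $N(0,R_0)$. The first lemma controls $\mu$ and $\sigma_d$, and the second controls $T$.

\begin{lemma}[Exponential tails]\label{lem:tail}
For Gaussian data, $0<c_*<\infty$. For each $0<\lambda<c_*$ there is a constant $C$ such that, for all $n,H,w\ge1$, $t\ge2$ and $x>0$,
\[
\E\big[\exp(\lambda n\|\hR_{0:n}-R_0\|^2)\big]\le C,
\qquad \PP(S_t\ge x)\le Cwe^{-\lambda x}.
\]
Consequently, $\liminf_{b\to\infty}b^{-1}\log\E[T]\ge c_*$ whenever $\log w=o(b)$.
\end{lemma}

\begin{lemma}[Attainable thresholds]\label{lem:force}
For Gaussian data, the following hold.
\begin{enumerate}
\item[(a)] Let $H=w$, $1\le n\le w$, $0<\epsilon<1$ and $b\le(1-\epsilon)Dn/2$. Then, for every value of $\hR_0$, we have $\E[T\mid\hR_0]\le(C/\epsilon)^{p(n+1)}$, where $C$ depends only on $R_0$.
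\item[(b)] If $H\ge p$ and $b>Da_w$, then $\E[T]=\infty$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Growing windows]\label{thm:false}
For Gaussian data, \eqref{eq:claim} fails for every choice $H=w=w(b)$ with $2\le w\le\exp(b^{1/3})$. More precisely, for large $b$,
\[
b^{4/3}/C\le\log A(b,w)<\infty,
\]
whereas:
\begin{enumerate}
\item[(i)] if $w\ge4b/D$, then $\E[T\mid\hR_0]\le e^{Cb}$ for every value of $\hR_0$;
\item[(ii)] if $b=D(2k-1)/4$ for an integer $k$, then either $\E[T]=\infty$ or $\E[T]\le e^{Cb\log b}$.
\end{enumerate}
\end{theorem}

For example, with $p=2$, standard normal data and $H=w=\lceil4b\rceil$, the ratio $\E[T]/A(b,w)$ tends to zero. By (i), conditioning on the reference sample does not change this. In this range of windows, any version of Assumptions 1--4 that implies \eqref{eq:claim} must exclude all Gaussian data, although GXL name them as an intended example.

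\begin{remark}[The tabulated thresholds]
Table 1 of GXL uses normal data with $p=50$, $w=20$ and $H=100$, so $a_w=50/3$. All of its WL-Max thresholds exceed $16.7$. By Lemma~\ref{lem:force}(b), the ARL is infinite at each of them. This does not contradict the simulations, whose algorithm holds $\hR_0$ fixed: a conditional ARL can be finite there.
\end{remark}

We now give a valid approximation. Let
\[
h=\PP(T=3w\mid T\ge3w,\ \hR_0)
\]
be the hazard rate at time $3w$. Put $h=1$ if $\PP(T\ge3w\mid\hR_0)=0$, and let $1/0=\infty$. Computing $h$ involves only $3w$ monitoring observations.

\begin{theorem}[ARL approximation]\label{thm:arl}
For any data distribution and all $b,w,H$,
\begin{equation}\label{eq:arl}
\frac1h\le\E[T\mid\hR_0]\le\frac1h+3w.
\end{equation}
Hence
\begin{equation}\label{eq:asym}
\E[T]=\E[1/h]\,(1+o(1))
\end{equation}
whenever $\E[T]/w\to\infty$, with one side infinite exactly when the other is. As $b\to\infty$, this condition holds if the coordinates have finite positive variances and $w=O(b)$. It also holds for Gaussian data if $\log w=o(b)$.
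\end{theorem}

The last result gives the exponent that replaces $\kappa/2$.

\begin{theorem}[Growth rate]\label{thm:rate}
For Gaussian data, suppose that $H=w$, $w/b\to\infty$ and $\log w=o(b)$ as $b\to\infty$. Then
\[
\log\E[T]=c_*b\,(1+o(1)).
\]
For WL-Max with $R_0=I$, the constant is $c_*=1/2$.
\end{theorem}

\section{Discussions and Conclusion}\label{sec:conclusion}

The formula \eqref{eq:claim} is not a valid large-threshold approximation, either for fixed windows or for Gaussian data with windows of polynomial size. This finding concerns the calibration formula and says nothing against the detectors themselves. Theorem~\ref{thm:arl} recovers the claimed precision under weaker distributional assumptions, at the price of leaving a short-horizon probability unevaluated. Theorem~\ref{thm:rate} evaluates the Gaussian ARL on the logarithmic scale only. In its regime, a target ARL $\gamma$ requires $b\sim(\log\gamma)/c_*$. We have not obtained a closed form with relative error $o(1)$.

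\appendix
\section*{Supplementary Material}
\section{Proofs}

Sample correlations are invariant under shifts and positive rescalings of the coordinates. For Gaussian data we therefore take $x_t\sim N(0,R_0)$.

\subsection{Proof of Proposition~\ref{prop:fixed}}

{\bf Proof.}
We have $a_n\le w/2$ for $n\le w$, and $\|\hR_{s:t}-\hR_0\|^2\le4D$. Thus $S_t\le2Dw<b$ for all $t$. For every $\theta$, it follows that
\[
\psi_w'(\theta)=\E[S_te^{\theta S_t}]\big/\E[e^{\theta S_t}]\le2Dw<b.
\]
The proof in GXL identifies $S_t$ with $Dw/2$ times a single squared difference of correlations. That variable obeys the same bound. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

{\bf Proof.}
The function $K$ is convex, with minimum zero and positive definite Hessian at $R_0$. On a small ball about $R_0$, it dominates a positive multiple of the squared Euclidean distance to $R_0$, and $R(\cdot)$ is Lipschitz there. Outside the ball, convexity bounds $K$ away from zero, while $\|R(\Sigma)-R_0\|^2\le4D$. Hence $c_*>0$. Finiteness is clear.

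For $n\ge p$, the Wishart formula \citep[Sections 2.1 and 3.2]{Muirhead} says that $\hat\Sigma_{0:n}$ has density
\begin{equation}\label{eq:wishart}
z_n^{-1}e^{-nK(\Sigma)}(\det\Sigma)^{-(p+1)/2},\qquad\Sigma\succ0,
\end{equation}
where, for every real $r>p-1$,
\[
z_r=\int_{\Sigma\succ0}\frac{e^{-rK(\Sigma)}\,d\Sigma}{(\det\Sigma)^{(p+1)/2}}
=\pi^{p(p-1)/4}\Big(\frac{2e}{r}\Big)^{rp/2}\prod_{j=0}^{p-1}\Gamma\Big(\frac{r-j}2\Big).
\]
Stirling's formula gives $z_r\sim Cr^{-p(p+1)/4}$. Put $\alpha=\lambda/c_*<1$. The classical moment calculation for a likelihood ratio criterion \citep[Chapter 10]{Anderson} now gives, for large $n$,
\[
\E\big[e^{\lambda n\|\hR_{0:n}-R_0\|^2}\big]
\le\E\big[e^{\alpha nK(\hat\Sigma_{0:n})}\big]
=\frac{z_{(1-\alpha)n}}{z_n}\longrightarrow(1-\alpha)^{-p(p+1)/4}.
\]
For each of the finitely many remaining $n$, the left side is at most $e^{4\lambda Dn}$. This proves the first bound.

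Let $n=t-s$. Since $1/a_n=1/n+1/H$, the triangle and Cauchy--Schwarz inequalities give
\[
V_{s,t}\le n\|\hR_{s:t}-R_0\|^2+H\|\hR_0-R_0\|^2.
\]
The two summands are independent, so $\E[e^{\lambda V_{s,t}}]\le C$. Markov's inequality and a union bound over $s$ prove the second bound.

Finally, take $N=\lfloor e^{\lambda b}/(2Cw)\rfloor$. A union bound over $t$ gives $\PP(T\le N)\le1/2$, so $\E[T]\ge N/2$. Let $b\to\infty$ and then $\lambda\uparrow c_*$. \qed

\subsection{Proof of Lemma~\ref{lem:force}}\label{sec:force}

{\bf Proof.}
(a) Fix $\hR_0=(r_{ij})$. For $i<j$, the average of $(\tau_i\tau_j-r_{ij})^2$ over $\tau\in\{-1,1\}^p$ is $1+r_{ij}^2$. For either seminorm, some $\tau$ therefore satisfies $\|\tau\tau^\top-\hR_0\|\ge\sqrt D$. Put $\eta=\epsilon/16$ and consider the event
\begin{equation}\label{eq:alternate}
|x_{ki}-(-1)^k\tau_i|\le\eta\qquad(1\le k\le n+1,\ 1\le i\le p).
\end{equation}
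Its probability is at least $(g(2\eta)^p)^{n+1}$, where $g>0$ is the minimum of the density of $x_1$ on $[-2,2]^p$.

Let $u$ and $y_i$ be the vectors $((-1)^k)_{k=1}^{n+1}$ and $(x_{ki})_{k=1}^{n+1}$, each with its mean subtracted. Then $|u|^2\ge n+1-1/(n+1)\ge(n+1)/4$. Centering is a contraction, so on \eqref{eq:alternate},
\[
|y_i-\tau_iu|\le\eta\sqrt{n+1}\le2\eta|u|,
\qquad\text{whence}\qquad
\Big|\frac{y_i}{|y_i|}-\tau_i\frac u{|u|}\Big|\le4\eta.
\]
Sample correlations are inner products of the unit vectors $y_i/|y_i|$. Thus every entry of $\hR_{1:n+1}-\tau\tau^\top$ has absolute value at most $8\eta=\epsilon/2$. Since $a_n\ge n/2$,
\[
V_{1,n+1}\ge(1-\epsilon/2)^2Dn/2\ge b.
\]
The claim follows from \eqref{eq:blocks} and $n+1\le2^{n+1}$.

(b) Every score is at most $a_w(\sqrt D+\|\hR_0\|)^2$. Hence $T=\infty$ on the event $\|\hR_0\|<\sqrt{b/a_w}-\sqrt D$. This event has positive probability, because $\|I\|=0$ and the density \eqref{eq:wishart}, with $n=H$, is positive near $I$. \qed

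\subsection{Proof of Theorem~\ref{thm:false}}

{\bf Proof.}
We first check that $\sigma_d>0$. Impose \eqref{eq:alternate}, with small $\eta$, on both the reference sample and $x_{t-w},\dots,x_t$. Equal sign vectors make $S_t$ arbitrarily small, while opposite values of $\tau_1\tau_2$ make $S_t\ge a_w$. Both events have positive probability.

Integrating $\PP(S_t\ge x)\le\min(1,Cwe^{-\lambda x})$ gives $\E[S_t^2]\le C\log^2w\le Cb^{2/3}$. Thus $\mu$ and $\sigma_d$ are $O(b^{1/3})$, and $\kappa\ge b^{4/3}/C$ for large $b$. In particular, $A(b,w)$ is finite. Since $\int_0^\infty y\zeta^2(y)\,dy<\infty$,
\[
\log A(b,w)\ge\tfrac12(\kappa-\log\kappa)-C\ge b^{4/3}/C.
\]

For (i), apply Lemma~\ref{lem:force}(a) with $n=\lceil4b/D\rceil$ and $\epsilon=1/2$.

For (ii), if $w\ge k$, apply it with $n=k$ and $\epsilon=1/(2k)$ to get $\log\E[T]\le Ck\log k$. If $p\le w<k$, then $b>Dw/2=Da_w$, and Lemma~\ref{lem:force}(b) gives $\E[T]=\infty$. If $w<p$, Proposition~\ref{prop:fixed} gives the same conclusion for large $k$.

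At all sufficiently large thresholds in (ii), the ratio $\E[T]/A(b,w)$ is therefore infinite or less than $1/2$. It cannot tend to one. \qed

\subsection{Proof of Theorem~\ref{thm:arl}}

{\bf Proof.}
Fix $\hR_0$ and write $P$ for the conditional probability. Put
\[
L=\E[T\mid\hR_0],\qquad f_k=P(T=k),\qquad Q=P(T\ge3w).
\]
If no window alarms with positive probability, then $L=1/h=\infty$. If $Q=0$, then \eqref{eq:arl} is immediate. By \eqref{eq:blocks}, we may thus assume that $L<\infty$ and $Q>0$.

Let $T_n$ be the run length of the detector restarted on $x_{n+1},x_{n+2},\dots$, with the same reference. Under $P$, it has the law of $T$ and is independent of $x_1,\dots,x_n$. A window ending after $n+w$ begins after $n$, so
\begin{equation}\label{eq:restart}
T\le n+T_n,\qquad\text{with equality if }T>n+w.
\end{equation}
Taking $n=1$ shows that $f_{k+1}\le f_k$ for $k>w$. Therefore
\[
wf_{2w}\le P(w<T\le2w)\le1-Q.
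\]
Split the event $\{T>n,\ T_n=3w\}$ according to whether $T>n+w$. Independence and \eqref{eq:restart} give
\[
P(T>n)f_{3w}=f_{n+3w}+P(n<T\le n+w,\ T_n=3w).
\]
By \eqref{eq:restart} for the restarted detector, $T_n=3w$ implies $T_{n+w}=2w$. The last term thus lies between $0$ and $P(n<T\le n+w)f_{2w}$. Summing over $n\ge0$ yields
\[
Q\le Lf_{3w}\le Q+wf_{2w}\le1.
\]
Since $h=f_{3w}/Q$, this says that $QL\le1/h\le L$. Also, \eqref{eq:restart} gives $T\le3w+\mathbf 1_{\{T\ge3w\}}T_{3w-1}$, and the two factors in the last term are independent. Hence
\[
L\le3w+QL\le3w+1/h.
\]
This proves \eqref{eq:arl}. Averaging over $\hR_0$ proves \eqref{eq:asym} when $\E[T]/w\to\infty$.

It remains to check the two sufficient conditions. The Gaussian one follows from Lemma~\ref{lem:tail}. Suppose instead that the variances are finite and positive and that $w=O(b)$. Fix $N>0$. Since $a_n\le\min(n,H)$, a window can alarm only if $\min(t-s,H)\ge b/(4D)$. By the strong law, almost surely, the partial sums of $(x_k,x_kx_k^\top)$ up to time $Nb$ differ from their means by $o(b)$, uniformly. Subtracting two partial sums, and applying the strong law also to the reference sample, gives $\|\hR_{s:t}-\hR_0\|\to0$ uniformly over all such windows in $[1,Nb]$. Their scores are at most $w\cdot o(1)=o(b)$, so eventually $T>Nb$. Thus $T/b\to\infty$ almost surely, and Fatou's lemma gives $\E[T]/w\to\infty$. \qed

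\subsection{Proof of Theorem~\ref{thm:rate}}

{\bf Proof.}
Lemma~\ref{lem:tail} gives the lower bound. For the upper bound, fix $\Sigma\succ0$ with $\delta=\|R(\Sigma)-R_0\|>0$, and let $0<\epsilon<\delta/3$. Choose a small closed ball $B$ of positive definite matrices about $\Sigma$ on which $K\le K(\Sigma)+\epsilon$ and $\|R(\cdot)-R(\Sigma)\|\le\epsilon$. Put $n=\lceil b/(\delta-3\epsilon)^2\rceil$. Since $z_n\to0$, integrating \eqref{eq:wishart} over $B$ gives, for large $b$,
\[
\PP(\hat\Sigma_{1:n+1}\in B)\ge e^{-n(K(\Sigma)+\epsilon)}.
\]
Let $G=\{\|\hR_0-R_0\|\le\epsilon\}$. As $n/w\to0$, we have $a_n/n\to1$. For large $b$, the events $G$ and $\{\hat\Sigma_{1:n+1}\in B\}$ therefore together imply
\[
V_{1,n+1}\ge a_n(\delta-2\epsilon)^2\ge b.
\]
We apply \eqref{eq:blocks} on $G$. Off $G$, Lemma~\ref{lem:force}(a), with parameters $\lceil4b/D\rceil$ and $1/2$, bounds the conditional ARL by $e^{Cb}$. Lemma~\ref{lem:tail} gives $\PP(G^c)\le Ce^{-c_*\epsilon^2w/2}$. Hence
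\[
\E[T]\le(n+1)e^{n(K(\Sigma)+\epsilon)}+Ce^{Cb-c_*\epsilon^2w/2}.
\]
The last term tends to zero, so
\[
\limsup_{b\to\infty}\frac{\log\E[T]}b\le\frac{K(\Sigma)+\epsilon}{(\delta-3\epsilon)^2}.
\]
Let $\epsilon\downarrow0$ and take the infimum over $\Sigma$.

Finally, let $R_0=I$ and $R(\Sigma)=(r_{ij})$. Fischer's determinant inequality gives $\det R(\Sigma)\le1-r_{ij}^2$ for every $i<j$. Therefore
\[
K(\Sigma)=\tfrac12\sum_{k}(\Sigma_{kk}-1-\log\Sigma_{kk})-\tfrac12\log\det R(\Sigma)
\ge-\tfrac12\log(1-r_{ij}^2)\ge\tfrac12r_{ij}^2.
\]
Thus $c_*\ge1/2$ for WL-Max. If $\Sigma$ differs from $I$ only in $\Sigma_{12}=\Sigma_{21}=r$, the ratio in \eqref{eq:c} is $-\log(1-r^2)/(2r^2)$, which tends to $1/2$ as $r\to0$. \qed

\end{document}
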